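# Exponentially Small Gauge Differences Control Feature Allocation in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons that start with the same feature can finish training with different roles, and their weight scales alone can decide those roles. We ask how different the scales must be. For duplicate ReLU students whose input weights dominate their output weights, an exponentially small difference suffices, and we find the sharp exponent. Below the threshold, the students share the teacher feature. Above it, the outcome depends on how many students the difference favors. If they form less than an explicit fraction of the network, between 0.599 and 2/3, they acquire the whole feature and all other coefficients vanish. If they form more, every student learns the teacher direction, but the two groups end with large coefficients of opposite signs. We compute these coefficients to leading order. The results hold for population gradient flow with Gaussian inputs, at every fixed width and every initial angle strictly between 0 and π.

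## 1 Introduction

A network with spare neurons can divide a feature among them in many ways, and the loss does not distinguish these divisions. Initialization and training make the choice. To interpret the role of a trained neuron, we need to know how sensitive that choice is.

The rescaling symmetry, or gauge, of a ReLU neuron gives a clean test. Rescaling its output weight $a$ and input vector $w$ by reciprocal factors preserves its function but changes its imbalance $\delta=a^2-\|w\|^2$. Wang (2026) trains $m$ functionally identical students on one teacher neuron. With equal imbalances, each ends with coefficient $1/m$. With one imbalance $+D$ and the rest $-D$, for large $D$, the first student acquires the whole feature. That student initially turns faster than the others by a factor of order $D^2$.

These two configurations are far apart. How large a gauge difference is needed to change the outcome?

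Our main result shows that an exponentially small one is enough. Give all students imbalance $-D$, and change that of one student by $\varepsilon=e^{-\gamma mD}$. There is an explicit $\gamma_c$ such that sharing survives when $\gamma>\gamma_c$. When $\gamma<\gamma_c$ and $D$ is large, the outcomes are as follows.

| Imbalance of the changed student | Its final coefficient |
|---|---|
| $-D$ (no change) | $1/m$ |
| $-D+\varepsilon$ | exactly $1$, with all others $0$ |
| $-D-\varepsilon$, for $m=2$ | exactly $0$ |
| $-D-\varepsilon$, for $m\ge3$ | $-\Theta(D^{2/3})$ |

All four rows have the same initial predictor and the same final predictor. Selection thus needs neither opposite imbalances nor an appreciable difference in initial speed. The last row is an outcome that is neither sharing nor selection.

We derive the table from a phase diagram for two groups of duplicates (Theorem 3.1). Their common trajectory is unstable, and the instability drives the groups into a close pair with opposite coefficients. An exact identity, which would be a conservation law for a linear activation, determines whether this pair separates. With a positive common imbalance, sharing is stable (Proposition 3.3).

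## 2 Related work

**Scale and feature learning.** The closest result is Theorem 3.3 of Wang (2026), which proves selection for an imbalance gap of $2D$ and initial angles at most $\pi/3$. We use that model and two of its kernel identities, and our Lemma B.2 follows its local convergence argument. The coefficient and direction equations appear in Kunin et al. (2024). Leroy et al. (2026) bound rotation speed in terms of imbalance. For a linear teacher and small initialization, Tsikouras et al. (2026) predict neuron shares by a continuous function of the initial weights.

**Coincident neurons.** Splitting a neuron at a stationary point is a classical subject (Fukumizu and Amari, 2000). Huang et al. (2026) show that coincident ReLU copies of opposite signs can be locally attracting. Martinelli et al. (2025) identify channels along which two input vectors merge while their output weights diverge, producing a gated linear unit. Our close pair is this configuration. Here it is a moving stage of a trajectory that converges to zero loss at finite weights. We determine when it forms and how it ends.

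**Conservation and time scales.** ReLU gradient flow conserves each neuron's imbalance (Du et al., 2018). Linear networks also conserve cross terms between neurons (Arora et al., 2018), and our proof follows the drift of such a term. Once the directions separate, our limit is variable projection (Golub and Pereyra, 1973), as in two-timescale training (Marion and Berthier, 2023; Boursier and Flammarion, 2026). That limit is singular at duplicate initialization.

**Teacher–student networks.** For fixed positive output weights, Xu and Du (2023) prove a gradient inequality with exponent $2/3$ near aligned solutions, sharpening Zhou et al. (2021). Lemma B.3 is a two-neuron version that allows opposite, arbitrarily large coefficients.

## 3 Theory

We first reduce two groups of duplicates to two neurons. We then state the three outcomes and explain their boundaries.

**Notation.** Inputs are $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and $u$ is a unit vector. We write $v_+=\max\{v,0\}$ and $v_-=(-v)_+$. Training is Euclidean gradient flow in all weights on
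$$L=\tfrac12\,\mathbb E\Big(\sum_i a_i(w_i^\top x)_+-(u^\top x)_+\Big)^2 .$$
Neuron $i$ has coefficient $q_i=a_i\|w_i\|$, direction $s_i=w_i/\|w_i\|$, and conserved imbalance $\delta_i=a_i^2-\|w_i\|^2$.

### 3.1 Exact dynamics of two groups

Identical neurons stay identical. By homogeneity, $n$ copies of $(a,w)$ evolve exactly as the single neuron $(\sqrt n\,a,\sqrt n\,w)$, whose coefficient and imbalance are $n$ times larger. It therefore suffices to study two neurons.

Both start in one direction at angle $\phi\in(0,\pi)$ from $u$, with positive coefficients summing to one. By symmetry they remain in the plane of this direction and $u$. Let $\theta_1,\theta_2$ be their signed angles from $u$. On $[0,\pi]$, the Gaussian ReLU kernel and its negative derivative are
$$g(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi},\qquad \omega(\theta)=-g'(\theta)=\frac{(\pi-\theta)\sin\theta}{2\pi}.$$
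The even $2\pi$-periodic extension of $g$ is $C^2$, with Lipschitz second derivative. We have
$$L=\tfrac14(q_1^2+q_2^2+1)+q_1q_2\,g(\theta_2-\theta_1)-q_1g(\theta_1)-q_2g(\theta_2).\tag{1}$$
With $B(\theta)=\sum_jq_jg(\theta-\theta_j)-g(\theta)$, its derivatives are $\partial_{q_i}L=B(\theta_i)$ and $\partial_{\theta_i}L=q_iB'(\theta_i)$.

Write negative imbalances as $\delta_i=-N\rho_i$, where $\rho_1+\rho_2=1$. Set $a_i=\sqrt{N\rho_i}\sinh\xi_i$ and $\|w_i\|=\sqrt{N\rho_i}\cosh\xi_i$. Gradient flow becomes
$$q_i=\frac{N\rho_i}2\sinh2\xi_i,\qquad \frac{d\xi_i}{dt}=-B(\theta_i),\qquad \frac{d\theta_i}{dt}=-\tanh\xi_i\,B'(\theta_i).\tag{2}$$
If $\xi_1(0)=\xi_2(0)$, the neurons move together forever. Otherwise we label them so that $y_0=\xi_1(0)-\xi_2(0)>0$, and call neuron 1 *favored*.

### 3.2 Sharing, selection, and cancellation

Fix $\phi$ and consider any sequence of such initializations with
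$$N\to\infty,\qquad \rho_1\to\rho\in(0,1),\qquad N^{-1}\log(1/y_0)\to\gamma\in[0,\infty].\tag{3}$$
Define
$$\Lambda(\psi)=\int_\psi^\phi\frac{d\theta}{2g(\theta)},\qquad \gamma_c=\Lambda(0).$$
When $\gamma<\gamma_c$, let $\psi_*\in(0,\phi]$ solve $\Lambda(\psi_*)=\gamma$, and put
$$\rho_c=\frac23-\frac1{6\pi}\,\frac{\int_0^{\psi_*}\theta\,\omega(\theta)\,d\theta}{\int_0^{\psi_*}\omega(\theta)\,d\theta}.\tag{4}$$
The ratio of integrals increases from $0$ to $4/\pi$ as $\psi_*$ goes from $0$ to $\pi$. Hence $0.599<\rho_c<2/3$.

**Theorem 3.1.** *Assume (3). In each of the following cases, for all sufficiently large $N$, the flow converges and its loss tends to zero.*

1. *(Sharing.) If $\gamma>\gamma_c$, both directions converge to $u$, and $q_i(\infty)=\rho_i+o(1)$.*

2. *(Selection.) If $\gamma<\gamma_c$ and $\rho<\rho_c$, then $q_1\to1$, $s_1\to u$, and $q_2\to0$. The angle $\theta_2$ has a limit in $(0,\pi)$. During training, $\sup_tq_1(t)\ge c\sqrt N$, with $c>0$ independent of $N$.*

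3. *(Cancellation.) If $\gamma<\gamma_c$ and $\rho>\rho_c$, both directions converge to $u$, and*
$$q_1(\infty)=1-q_2(\infty)=(A+o(1))N^{2/3},\qquad A^3=3\rho(1-\rho)(\rho-\rho_c)\bigl(1-2g(\psi_*)\bigr).\tag{5}$$

**Corollary 3.2.** *Fix $1\le k<m$. Start $m$ students with coefficient $1/m$ in a common direction at angle $\phi$. Let $k$ of them have imbalance larger by $\varepsilon>0$ than the others, one of the two values being $-D$. Suppose that $D\to\infty$, $\varepsilon=o(D)$, and $(mD)^{-1}\log(1/\varepsilon)\to\gamma$. Then Theorem 3.1 describes the two group totals, with $N\sim mD$ and $\rho=k/m$. In particular, if $\gamma<\gamma_c$, selection occurs whenever $k\le0.599\,m$, and cancellation occurs whenever $k\ge2m/3$.*

Indeed, a student with imbalance $\delta<0$ has $\xi(0)=\frac12\operatorname{arsinh}\bigl(2/(m|\delta|)\bigr)$, so $y_0=\Theta(\varepsilon/D^2)$. Taking $k=1$ and $k=m-1$ gives the table in the introduction.

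#### 3.2.1 Why a small difference decides the outcome

We outline the argument here and prove it in the appendices. Put $y=\xi_1-\xi_2$, $\Delta=\theta_2-\theta_1$, and
$$H(\psi)=\tfrac14-g(\psi)^2-\omega(\psi)^2,\qquad \kappa(\psi)=\rho-\frac23+\frac{\psi}{6\pi}.\tag{6}$$

At first the neurons share an angle $\psi$, which decreases at speed $2g\omega/N$. The neuron that is slightly ahead gains coefficient relative to the other, and so turns faster. This feedback amplifies $y$ and $\Delta$ at rate $\omega(\psi)$, independently of $N$. The amplification up to angle $\psi$ is about $e^{N\Lambda(\psi)}$, which explains $\gamma_c$ and $\psi_*$.

At angle $\psi_*$ the neurons form a *dipole*: their directions remain close, while their coefficients are large and opposite. The product $N\rho_1\rho_2y\Delta$ settles at $2\omega(\psi)$, and the pair continues toward the teacher at speed $H'(\psi)/N$.

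With this product prescribed, the remaining degree of freedom is $y^2-\Delta^2$. Its drift has the sign of $\kappa(\psi)$. Positive drift brings the directions closer and enlarges the coefficients. As long as the pair stays together,
$$q_1^3\approx6\rho(1-\rho)N^2\int_\psi^{\psi_*}\omega(\theta)\kappa(\theta)\,d\theta.$$
If the integral stays positive down to $\psi=0$, we obtain (5). If it turns negative, the pair separates, the leading neuron reaches the teacher, and the other coefficient vanishes. The boundary is (4).

### 3.3 Stability at positive imbalance

The sensitivity depends on the sign of the common imbalance.

**Proposition 3.3.** *Let $\delta_i=+N\rho_i$, with $N\to\infty$, and suppose that $\rho_1$ and $q_1(0)$ both tend to $\rho\in(0,1)$. For large $N$, the flow converges to zero loss, both directions converge to $u$, and $q_1(\infty)=\rho+o(1)$.*

Thus duplicates near imbalance $+D$ keep asymptotically equal shares under every gap $\varepsilon=o(D)$.

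## 4 A worked example

We evaluate the formulas at $m=8$ and $\phi=\pi/4$, the values in Figure 1 of Wang (2026). These are asymptotic predictions, and we report no simulations.

Here $\gamma_c\approx0.867$. At $D=32$, the leading-order threshold $e^{-\gamma_cmD}$ is about $10^{-96}$. For a polynomially small gap, $\gamma=0$ and $\rho_c\approx0.640$. The final coefficients for large $D$ are as follows.

| Favored students $k$ | Each favored student | Each other student |
|---|---|---|
| $1$ to $5$ | $1/k$ | $0$ |
| $6$ | $\approx0.165\,D^{2/3}$ | $\approx-0.495\,D^{2/3}$ |
| $7$ | $\approx0.152\,D^{2/3}$ | $\approx-1.06\,D^{2/3}$ |

Cancellation also occurs without exact copies inside a group. Two neurons with initial coefficients $(0.9,0.1)$ and imbalances $(-3D,-D)$ have $\gamma=0$ and $\rho=3/4$.

## 5 Conclusion

At large negative imbalance, sharing between two groups of duplicates survives only within an exponentially small range of gauge differences. Outside that range, a critical fraction separates selection from large cancelling coefficients. Our results do not cover the boundary cases $\gamma=\gamma_c$ and $\rho=\rho_c$, three or more distinct imbalances, or discrete gradient descent.

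# Appendices

Appendix A derives the equations for nearly coincident neurons. Appendix B treats separated directions and gives two local convergence estimates. Appendix C follows the trajectory through its stages and proves the results of Section 3.

A dot denotes differentiation in the slow time $\sigma=t/N$, and $\nabla L$ is the gradient in $(q_1,q_2,\theta_1,\theta_2)$. Positive constants $c,C$ are independent of $N$ and may change between lines. The symbol $o(1)$ refers to $N\to\infty$.

## A Exact identities and nearly coincident neurons

### A.1 Dissipation and the cross term

Differentiation gives $g''+g=|\sin\theta|/\pi$. On $(0,\pi)$ it follows that
$$\omega'=g-\frac{\sin\theta}\pi,\qquad H'=\frac{2\omega\sin\theta}\pi>0,\qquad H>H(0)=0.\tag{A.1}$$
In slow time, (2) reads
$$\dot\xi_i=-NB(\theta_i),\qquad \dot\theta_i=-N\tanh\xi_i\,B'(\theta_i)=-\frac{\partial_{\theta_i}L}{\rho_i\cosh^2\xi_i},\tag{A.2}$$
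and therefore
$$-\dot L=\sum_i\rho_i\bigl(\cosh2\xi_i\;\dot\xi_i^2+\cosh^2\xi_i\;\dot\theta_i^2\bigr).\tag{A.3}$$
Since $L(0)\le1/2$, the flow exists for all time, and
$$\int_0^\infty(\dot\xi_i^2+\dot\theta_i^2)\,d\sigma\le C,\qquad -\dot L\ge c\|\nabla L\|^2\ \text{ when }|\xi_1|,|\xi_2|\le1.\tag{A.4}$$
In particular, $\xi_i$ and $\theta_i$ are $\frac12$-Hölder in $\sigma$, uniformly in $N$.

Define
$$W(\theta)=B''(\theta)+B(\theta)=\frac1\pi\Big(\sum_jq_j|\sin(\theta-\theta_j)|-|\sin\theta|\Big)$$
and
$$\begin{aligned}G&=2(\cosh\xi_1\cosh\xi_2\cos\Delta-\sinh\xi_1\sinh\xi_2-1)\\&=4\sinh^2(y/2)-4\cosh\xi_1\cosh\xi_2\sin^2(\Delta/2).\end{aligned}\tag{A.5}$$
Up to an affine change, $G$ is the cross term $w_1^\top w_2-a_1a_2$.

**Lemma A.1.** *Along the flow,*
$$\dot G=2\int_{\theta_1}^{\theta_2}W(\theta)\left[\frac{q_1\cosh\xi_2}{\rho_1\cosh\xi_1}\sin(\theta_2-\theta)+\frac{q_2\cosh\xi_1}{\rho_2\cosh\xi_2}\sin(\theta-\theta_1)\right]d\theta.$$

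*Proof.* Write $B_i=B(\theta_i)$ and $B_i'=B'(\theta_i)$. By (A.2),
$$\begin{aligned}\frac{\dot G}{2N}={}&\sinh\xi_1\cosh\xi_2\,(B_2-B_1\cos\Delta-B_1'\sin\Delta)\\&+\cosh\xi_1\sinh\xi_2\,(B_1-B_2\cos\Delta+B_2'\sin\Delta).\end{aligned}$$
Variation of constants for $B''+B=W$ identifies the parentheses with the integrals of $W\sin(\theta_2-\theta)$ and $W\sin(\theta-\theta_1)$. Now use $q_i=N\rho_i\sinh\xi_i\cosh\xi_i$. ∎

### A.2 Equations near duplication

Set
$$z=|y|+|\Delta|+N^{-1},\qquad Q=q_1+q_2,\qquad b=N\rho_1\rho_2\,y\Delta,$$
$$e_0=Q/2-g(\theta_1),\qquad e_1=\omega(\theta_1)-b/2.$$
The next estimates need no bound on the individual coefficients.

**Lemma A.2.** *Whenever $z\le1$ along the flow,*
$$|Q|+|b|+|q_i\Delta|\le C,\qquad |\xi_i|\le|y|+C/N,\tag{A.6}$$
$$q_1=\rho_1Q+N\rho_1\rho_2\cosh(\xi_1+\xi_2)\sinh y,\tag{A.7}$$
$$G=\lambda_1y^2-\lambda_2\Delta^2,\qquad c\le\lambda_i\le C,\qquad \lambda_i=1+O(z^2).\tag{A.8}$$
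*Put $K=\frac12N^2\rho_1\rho_2(y^2+\Delta^2)\ge N|b|$. For some $K_0\ge N^2/2$,*
$$\dot y=N\Delta(e_1+O(z)),\qquad \dot\Delta=Ny(e_1+O(z))+N\Delta\,O(z),\tag{A.9}$$
$$\dot e_0=-K_0(e_0+O(z)),\qquad \dot b=2K(e_1+O(z)),\qquad \dot e_1=-\tfrac12\dot b+O(Nz),\tag{A.10}$$
$$\sum_i\rho_i\cosh^2\xi_i\;\dot\theta_i=-Q\omega(\theta_1)+b\,\omega'(\theta_1)+O(z).\tag{A.11}$$
*Finally, $|\dot G|\le C|\Delta|$. If $\Delta>0$ and $\theta_1\in(0,\pi)$, then*
$$\dot G=\Delta\left[\frac{2H'(\theta_1)\kappa(\theta_1)}{\rho_1\rho_2}+O\bigl(z+|e_1|+|\rho_1-\rho|\bigr)\right].\tag{A.12}$$

*Proof.* Let $v=q_1s_1+q_2s_2$. The odd part of the residual is $\frac12(v-u)^\top x$, so $\|v-u\|^2\le8L\le4$. The components of $v$ along and across $s_1$ are $q_1+q_2\cos\Delta$ and $q_2\sin\Delta$. This bounds $q_2\Delta$, then $Q$, then $q_1\Delta$.

If $\xi_1\xi_2\le0$, then $|\xi_i|\le|y|$. Otherwise $N\rho_i|\xi_i|\le|q_i|\le|Q|$. Identity (A.7) follows from (2). Multiplying it by $\Delta$ bounds $b$ and gives
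$$q_1\Delta=b+O(z),\qquad q_2\Delta=-b+O(z).$$
Equation (A.8) follows from (A.5).

Since $g(\Delta)=\frac12+O(\Delta^2)$ and $\omega(\Delta)=\Delta/2+O(\Delta^2)$, we have $B(\theta_1)=e_0+O(z)$ and $B'(\theta_1)=e_1+O(z)$. Between the two angles $W$ is bounded, so $B''+B=W$ bounds $B,B',B''$ there. The same two expansions therefore hold throughout that interval. Substitution in
$$\begin{aligned}\dot y&=N\bigl(B(\theta_2)-B(\theta_1)\bigr),\\ \dot\Delta&=N(\tanh\xi_1-\tanh\xi_2)B'(\theta_1)-N\tanh\xi_2\,\bigl(B'(\theta_2)-B'(\theta_1)\bigr)\end{aligned}\tag{A.13}$$
gives (A.9), and hence the equation for $b$. The other equations in (A.10) follow from $\dot\theta_1=O(Nz)$ and $\dot Q=-N^2\sum_i\rho_i\cosh2\xi_i\,B(\theta_i)$.

By (1) and (A.2), the left side of (A.11) equals $-\sum_iq_i\omega(\theta_i)$. Expanding $\omega(\theta_2)$ about $\theta_1$ proves (A.11).

Lemma A.1 and (A.6) give $|\dot G|\le C|\Delta|$. Under the last hypotheses, for $0\le\tau\le1$,
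$$\pi W(\theta_1+\tau\Delta)=b(2\tau-1)-\sin\theta_1+O(z).$$
Consequently, up to $O(z\Delta)$,
$$\begin{aligned}\dot G&=\frac{2b\Delta}\pi\int_0^1\bigl(b(2\tau-1)-\sin\theta_1\bigr)\Big(\frac{1-\tau}{\rho_1}-\frac\tau{\rho_2}\Big)d\tau\\&=\frac{2b\Delta}{\pi\rho_1\rho_2}\Big[\big(\rho_1-\tfrac12\big)\sin\theta_1-\frac b6\Big].\end{aligned}$$
Inserting $b=2\omega(\theta_1)-2e_1$ and using (A.1) gives (A.12). ∎

## B Separated dynamics and local geometry

### B.1 The flow with optimal coefficients

For $0<\Delta<\pi$, let $q^*(\theta_1,\theta_2)$ minimize (1) over the coefficients, and let $V(\theta_1,\theta_2)$ be the minimum. The function $V$ is $C^2$. Consider
$$\rho\,\dot\theta_1=-\partial_1V,\qquad (1-\rho)\,\dot\theta_2=-\partial_2V.\tag{B.1}$$

**Lemma B.1.** *If initially $0<\theta_1<\theta_2<\pi$ and $\kappa(\theta_1)<0$, the solution of (B.1) remains in this triangle for all time. It converges to $(0,\beta_\infty)$ for some $\beta_\infty\in(0,\pi)$.*

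*Proof.* Write $\alpha=\theta_1$ and $\beta=\theta_2$, and show arguments as subscripts. We use two identities from the proof of Lemma B.2 in Wang (2026):
$$S:=\tfrac12g_\beta-g_\Delta g_\alpha+\omega_\Delta\omega_\alpha=\frac1{2\pi^2}\int_0^\Delta(\beta-2\tau)\sin\tau\,\sin(\beta-\tau)\,d\tau,$$
$$R:=\tfrac12g_\alpha-g_\Delta g_\beta-\omega_\Delta\omega_\beta=\frac1{2\pi^2}\int_0^\Delta(2\pi-\alpha-2\tau)\sin\tau\,\sin(\alpha+\tau)\,d\tau.$$
They follow from (A.1) by differentiating in $\Delta$, at fixed $\beta$ and fixed $\alpha$ respectively. Clearly $R>0$. Also $S\ge0$, since its integrand is odd about $\beta/2$ and positive before that point.

Put $M=\frac14-g_\Delta^2=H_\Delta+\omega_\Delta^2$. Solving for $q^*$ and evaluating $B'$ there gives
$$\begin{aligned}Mq_1^*&=\omega_\Delta\omega_\beta+R,& MB'(\alpha)&=H_\Delta\omega_\alpha+S\omega_\Delta,\\ -Mq_2^*&=\omega_\Delta\omega_\alpha-S,& -MB'(\beta)&=R\omega_\Delta-H_\Delta\omega_\beta.\end{aligned}\tag{B.2}$$
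The first row is positive, and we check that the second is too.

The ratio $g/\omega=\cot\theta+1/(\pi-\theta)$ strictly decreases, so $g$ is strictly log-concave on $[0,\pi)$. Hence $-Mq_2^*=g_\Delta g_\alpha-g_0g_\beta>0$. The integrand of $R$, including its prefactor, exceeds $H'(\tau)\omega(\alpha+\tau)/\omega(\tau)$. By log-concavity of $\omega$, this is at least $H'(\tau)\omega_\beta/\omega_\Delta$. Thus $R\omega_\Delta>H_\Delta\omega_\beta$.

It follows that $\partial_iV=q_i^*B'(\theta_i)>0$, so both angles decrease.

Next, for $0\le\psi<\pi$,
$$\limsup_{(\alpha,\beta)\to(\psi,\psi)}\frac{\partial_2V}{\partial_1V}\le\frac{2\pi+\psi}{4\pi-\psi}.\tag{B.3}$$
For $\psi>0$, this follows by substituting in (B.2) the asymptotics
$$\omega_\Delta\sim\frac\Delta2,\quad H_\Delta\sim\frac{\Delta^3}{3\pi},\quad S\sim\frac{\psi\sin\psi}{4\pi^2}\Delta^2,\quad R\sim\frac{(2\pi-\psi)\sin\psi}{4\pi^2}\Delta^2.$$
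For $\psi=0$, use $R=\pi^{-1}(\alpha\Delta^2/2+\Delta^3/3)(1+O(\beta))$. Then (B.2) gives
$$\frac{\partial_2V}{\partial_1V}\le\frac{R\omega_\Delta}{H_\Delta\omega_\beta}-1=\frac\alpha{2\beta}+O(\beta).$$

Both angles have limits at the end of the maximal time interval in the triangle. Suppose both limits equal $\psi$. Then $\kappa(\psi)<0$, which says exactly that the right side of (B.3) is less than $(1-\rho)/\rho$. Thus $\Delta$ eventually increases, contradicting $\Delta\to0$.

So $\Delta$ stays bounded away from zero. The edge $\alpha=0$ consists of equilibria, because $V=0$ there, and cannot be reached in finite time. The solution is therefore global. Its limit is an equilibrium and must lie on this edge. ∎

### B.2 Convergence near a selected state

**Lemma B.2.** *Let $\beta\in(0,\pi)$. The point $(q_1,q_2,\theta_1,\theta_2)=(1,0,0,\beta)$ has a neighborhood, independent of $N$, with the following property for large $N$. Every solution of (A.2) that meets it satisfies $(q_1,q_2,\theta_1)\to(1,0,0)$, and $\theta_2$ converges in $(0,\pi)$.*

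*Proof.* Let $X=(q_1-1,\theta_1,q_2)$. At $X=0$, the loss and its gradient vanish. The Hessian in $X$ is
$$\begin{pmatrix}1/2&0&g(\theta_2)\\0&1/2&\omega(\theta_2)\\g(\theta_2)&\omega(\theta_2)&1/2\end{pmatrix},$$
which is positive definite because $H(\theta_2)>0$. On a fixed small box around the point, therefore, $c\|X\|^2\le L\le C\|\nabla L\|^2$. By (A.4), $\dot L\le-cL$ there. Also $|\dot\theta_2|\le C|q_2B'(\theta_2)|\le C\|X\|^2\le CL$.

For a trajectory in the box at time $T$, it follows that $\|X\|^2\le CL(T)$ and $|\theta_2-\theta_2(T)|\le CL(T)$ until its first exit. If it starts close enough to the center, it never exits. The loss then decays exponentially and $\dot\theta_2$ is integrable. ∎

### B.3 Convergence near aligned states

Put $h=Q-1$, $p=q_1\theta_1+q_2\theta_2$, and $\vartheta=\max_i|\theta_i|$. Define
$$\mathcal A=\{|q_1|,|q_2|\ge c_0,\ \ |h|,|p|,\vartheta\le\eta\}.$$

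**Lemma B.3.** *For each $c_0\in(0,\frac12]$ there are $\eta\in(0,c_0]$ and $L_0>0$ with the following properties.*

*(a) On $\mathcal A$, the loss is comparable to $h^2+p^2+\vartheta^3$, and $\|\nabla L\|\ge cL^{2/3}$. For $\theta$ between $\theta_1$ and $\theta_2$,*
$$|q_i\Delta|+|W(\theta)|+|B''(\theta)|\le CL^{1/3}.\tag{B.4}$$

*(b) Suppose a solution of (A.2) lies in $\mathcal A$ at time $T$, with $L(T)\le L_0$. As long as $|q_i|\ge c_0$ and $|\xi_i|\le1$ for both neurons, it stays in $\mathcal A$ and*
$$L(\sigma)^{1/3}\le\frac1{L(T)^{-1/3}+c(\sigma-T)},\qquad \int_T^\sigma L\le CL(T)^{2/3},\qquad \int_T^\sigma\bigl(|\dot\xi_i|+|\dot\theta_i|\bigr)\le CL(T)^{1/3}.$$
*If these conditions persist forever, the flow converges with $\theta_i\to0$ and $Q\to1$.*

*Proof.* Let $\varsigma=\vartheta+|p|$ and $E=h^2+p^2+\vartheta^3$. The identities $q_2\Delta=p-Q\theta_1$ and $q_1\Delta=Q\theta_2-p$ give $|q_i\Delta|\le2\varsigma$. Hence, if $f(0)=0$ and $|f'(\tau)|\le C|\tau|^{j-1}$ with $j\ge2$, both $q_1q_2f(\Delta)$ and
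$$\sum_iq_if(\theta_i)=Qf(\theta_1)+q_2\bigl(f(\theta_2)-f(\theta_1)\bigr)$$
are $O(\varsigma^j)$.

Write $g(\tau)=\frac12-\frac{\tau^2}4+\frac{|\tau|^3}{6\pi}+r(\tau)$. The preceding bound applies with $j=4$ to $r$ and $\tau r'$. Using (1) and $q_1q_2\Delta^2=Q\sum_iq_i\theta_i^2-p^2$, we obtain
$$\begin{aligned}L&=\tfrac14(h^2+p^2)+P+O(|h|\varsigma^2+\varsigma^4),\\ \sum_i\theta_i\partial_{\theta_i}L&=\tfrac12p^2+3P+O(|h|\varsigma^2+\varsigma^4),\end{aligned}\tag{B.5}$$
where $6\pi P=q_1q_2|\Delta|^3-\sum_iq_i|\theta_i|^3=O(\varsigma^3)$. Both remainders are $O(\sqrt\eta\,E)$.

To bound $P$ below, set $U(\tau)=\sum_iq_i|\tau-\theta_i|-|\tau|$. For $|\alpha|,|\beta|\le\vartheta$,
$$\int_{-\vartheta}^\vartheta|\tau-\alpha||\tau-\beta|\,d\tau=\tfrac23\vartheta^3+2\vartheta\alpha\beta+\tfrac13|\alpha-\beta|^3.$$
Therefore
$$\int_{-\vartheta}^\vartheta U^2=\tfrac23\vartheta^3h^2+2\vartheta p^2+4\pi P.$$
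One of the two gaps between the points $0,\theta_1,\theta_2$ has length at least $\vartheta/2$. On it, $U$ is affine with slope $\pm(2n-h)$ for some $n\in\{q_1,q_2,-1\}$. This slope has magnitude at least $c_0$, so $\int U^2\ge c_0^2\vartheta^3/96$. Thus $P\ge c\vartheta^3-C\eta E$.

For small $\eta$, (B.5) now gives $cE\le L\le CE$. Between the two angles, $B=h/2+O(\varsigma^2)$ and $W=O(\varsigma)$, which proves (B.4). Since $\partial_{q_1}L=B(\theta_1)$, the second line of (B.5) also yields
$$cE\le\sum_i\theta_i\partial_{\theta_i}L+(\partial_{q_1}L)^2\le2E^{1/3}\|\nabla L\|+\|\nabla L\|^2.$$
This completes (a).

For (b), choose $L_0$ so small that $L\le L_0$ on $\mathcal A$ forces $|h|,|p|,\vartheta<\eta$. Decreasing loss then prevents exit through these faces. By (A.4), $-\dot L\ge cL^{4/3}$, which gives the first two bounds. By (A.3), the speed is at most $C(-\dot L)^{1/2}\le C(-\dot L)L^{-2/3}$. Integration gives the third bound and convergence. ∎

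## C Proofs of the main results

### C.1 Amplification of the initial difference

Let $Z(\sigma)=\sup_{[0,\sigma]}z$. While $Z\le1$, variation of constants in (A.10) gives
$$|e_0(\sigma)|\le C\exp(-N^2\sigma/2)+CZ(\sigma).\tag{C.1}$$
For a sufficiently large constant $C_1$, the cone $\{0\le\Delta\le2y\}$ is forward invariant while $e_1\ge C_1z$. Indeed, (A.9) gives $\dot\Delta>0$ on $\Delta=0$, and $2\dot y-\dot\Delta=Ny(3e_1+O(z))>0$ on $\Delta=2y$. In this cone,
$$\frac d{d\sigma}\log(y+\Delta)=N(e_1+O(z)).\tag{C.2}$$

Let $\sigma_N$ be the first time that $|y|+|\Delta|=N^{-2/3}$. It is positive for large $N$, because $y_0\le C/N$. Let $\Psi$ solve $\dot\Psi=-2g(\Psi)\omega(\Psi)$ with $\Psi(0)=\phi$. This solution is positive and decreases to zero.

**Lemma C.1.** *For fixed $T$ and large $N$, uniformly on $[0,\min\{\sigma_N,T\}]$,*
$$\theta_i=\Psi+o(1),\qquad 0\le\Delta\le2y,\qquad \log\frac{y+\Delta}{y_0}=N\bigl(\Lambda(\Psi)+o(1)\bigr).$$

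*Proof.* On this interval, $z\le2N^{-2/3}$ and $|b|\le N^{-1/3}$. Integrating (A.11), with (A.4) and (C.1), gives
$$\theta_1(\sigma)=\phi-\int_0^\sigma2g(\theta_1)\omega(\theta_1)+o(1).$$
Gronwall's inequality proves the first claim. Thus $e_1=\omega(\Psi)+o(1)$ has a positive lower bound, and the cone is preserved. Now integrate (C.2), using $\int_0^\sigma\omega(\Psi)=\Lambda(\Psi(\sigma))$. ∎

### C.2 Sharing

*Proof of Theorem 3.1(1).* Choose $0<2c_1<\gamma-\gamma_c$. For each fixed $T>0$ and large $N$, Lemma C.1 gives $\sigma_N>T$ and $|y|+|\Delta|\le\exp(-2c_1N)$ at time $T$. Also $\theta_i(T)\to\Psi(T)$ and $Q(T)\to2g(\Psi(T))$.

By (A.7), whenever $|y|+|\Delta|=O(N^{-2})$,
$$q_i=\rho_iQ+O(1/N),\qquad \xi_i=O(1/N).\tag{C.3}$$
Take $c_0=\frac14\min\{\rho,1-\rho\}$. For large $T$ and then large $N$, Lemma B.3 applies from time $T$ for as long as (C.3) holds, and $L(T)$ is as small as we wish.

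While $|y|+|\Delta|\le N^{-2}$, equation (A.2) gives $|B'(\theta_1)|\le C|\dot\theta_1|$. Equations (A.13) and (B.4) then imply
$$|\dot y|+|\dot\Delta|\le C\bigl(N|\dot\theta_1|+L^{1/3}\bigr)\bigl(|y|+|\Delta|\bigr).$$
By Lemma B.3(b), the growth factor up to time $T+N^2$ is at most $\exp\bigl(CNL(T)^{1/3}+C\log N\bigr)$. Choose $T$ so that $CL(T)^{1/3}<c_1$ for large $N$. Then $|y|+|\Delta|<N^{-2}$ throughout $[T,T+N^2]$.

At time $T+N^2$ we have $L^{1/3}\le CN^{-2}$. Restarting Lemma B.3(b) there bounds all remaining motion of $\xi_i$ and $\theta_i$ by $O(N^{-2})$. Hence (C.3) persists forever, and the flow converges with $q_i(\infty)=\rho_i+O(1/N)$. ∎

### C.3 Formation of the dipole

Assume now that $\gamma<\gamma_c$, and let $\sigma_*$ solve $\Psi(\sigma_*)=\psi_*$. Apply Lemma C.1 with $T>\sigma_*$. It forces $\sigma_N<T$ and $\Lambda(\Psi(\sigma_N))\to\gamma$. Hence $\sigma_N\to\sigma_*$ and $\theta_i(\sigma_N)\to\psi_*$. Put $\sigma_N'=\sigma_N+2N^{-1/2}$.

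**Lemma C.2.** *Let $J\subset(0,\pi)$ be a compact interval with $\psi_*$ in its interior, and put $b_0=\min_J\omega$. There is $\eta_J>0$ such that the following holds for large $N$. If $\sigma\ge\sigma_N'$, $Z(\sigma)\le\eta_J$, and $\theta_1\in J$ on $[\sigma_N,\sigma]$, then at time $\sigma$,*
$$y,\Delta>0,\qquad b\ge b_0,\qquad |e_0|+|e_1|=O(Z),$$
$$\sum_i\rho_i\cosh^2\xi_i\;\dot\theta_i=-H'(\theta_1)+O(Z),\tag{C.4}$$
$$\dot G=\Delta\left[\frac{2H'(\theta_1)\kappa(\theta_1)}{\rho_1\rho_2}+O(Z)+o(1)\right].\tag{C.5}$$
*The constants may depend on $J$. Moreover, $\sup q_1\ge c\sqrt N$.*

*Proof.* On $[\sigma_N,\sigma_N']$, Hölder continuity gives $Z=o(1)$ and $\theta_1\in J$. While $b\le b_0$, we have $e_1\ge b_0/2$. The cone is then preserved, and $\log(y+\Delta)$ grows at rate at least $Nb_0/4$. Since $Z=o(1)$, this cannot continue for time $N^{-1/2}$.

Thus $b$ reaches $b_0$ before $\sigma_N+N^{-1/2}$, with $0<\Delta\le2y$. At that time $y^2\ge c/N$, so (A.7) gives $q_1\ge c\sqrt N$.

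For small $\eta_J$, (A.10) gives $\dot b>0$ whenever $b=b_0$. So $b\ge b_0$ up to time $\sigma$, and $y,\Delta$ keep their signs. Now $K\ge Nb_0$, and (A.10) becomes $\dot e_1=-K(e_1+O(z))$. Therefore
$$|e_1(\sigma)|\le C\exp(-b_0\sqrt N)+CZ(\sigma)\le C'Z(\sigma).$$
The bound on $e_0$ is (C.1). Substitution in (A.11) and (A.12), using (A.1), gives (C.4) and (C.5). ∎

### C.4 Whether the dipole separates

It suffices to prove parts 2 and 3 along some further subsequence of every subsequence. By (A.4), we may therefore assume that $\xi_i,\theta_i$ converge locally uniformly on $[0,\infty)$. Denote limits by bars, and define
$$\sigma_o=\sup\{\sigma:\bar y=\bar\Delta=0\text{ on }[0,\sigma]\}\in[\sigma_*,\infty].$$
Put $\psi=\bar\theta_1$, and set
$$\Phi=N\rho_1^2\rho_2^2\,G_+^{3/2},\qquad F(\psi)=6\int_\psi^{\psi_*}\omega(\theta)\kappa(\theta)\,d\theta.$$
While $z\le1$, Lemma A.2 gives $|\dot\Phi|\le CN|y\Delta|\le C$. Also $\Phi\le C/N$ on $[0,\sigma_N]$. Passing to another subsequence, $\Phi$ converges locally uniformly up to time $\sigma_o$, with $\bar\Phi(\sigma_*)=0$.

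**Lemma C.3.** *(a) On $(\sigma_*,\sigma_o)$, we have $\dot\psi=-H'(\psi)$ and $\bar\Phi=F(\psi)>0$.*

*(b) If $\sigma_o<\infty$, then $\psi_o=\psi(\sigma_o)>0$, $F(\psi_o)=0$, and $\kappa(\psi_o)\le0$. At some time $\sigma_1>\sigma_o$, the limiting angles satisfy the hypotheses of Lemma B.1.*

*Proof.* (a) On compact subintervals, $Z\to0$. Integrating (C.4) gives $\dot\psi=-H'(\psi)$ as long as $\psi\in(0,\pi)$. This equation never leaves that interval, since $H'$ is Lipschitz and vanishes at zero.

Equation (C.5) and $b\to2\omega(\psi)$ give
$$\dot\Phi=\frac{G_+^{1/2}}y\Big(6\,\omega(\psi)H'(\psi)\kappa(\psi)+o(1)\Big).\tag{C.6}$$
Thus $\bar\Phi$ is nondecreasing while $\kappa(\psi)>0$ and nonincreasing while $\kappa(\psi)<0$. The quantity $\kappa(\psi)$ strictly decreases in time. If $\bar\Phi$ had a zero in $(\sigma_*,\sigma_o)$, it would therefore vanish on a compact interval $I$ of positive length on which $\kappa(\psi)\ne0$.

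On such an interval, (C.5) makes $G$ monotone, with $|\dot G|\ge c\Delta$. From $b\ge b_0$ and (A.8),
$$1/\Delta\le CNy\le CN\bigl(G_+^{1/2}+\Delta\bigr),\qquad\text{so}\qquad 1/\Delta\le C\bigl(NG_+^{1/2}+N^{1/2}\bigr).$$
Where $G<0$, (A.8) also gives $1/\Delta\le C|G|^{-1/2}$. Changing variables from time to $G$, we find
$$|I|\le C\int_I\frac{|\dot G|}\Delta\,d\sigma\le C\sup_I\Big(NG_+^{3/2}+N^{1/2}G_++G_-^{1/2}\Big).$$
The right side tends to zero because $\Phi\to0$ and $z\to0$ on $I$. This contradiction shows that $\bar\Phi>0$.

On compact subintervals, it follows that $y\ge cN^{-1/3}$ and $\Delta\le CN^{-2/3}$. Hence $G^{1/2}/y\to1$. Integrating (C.6) and using $\bar\Phi(\sigma_*)=0$ proves $\bar\Phi=F(\psi)$.

(b) By (a) and continuity, $\psi_o>0$ and $\bar\Phi(\sigma_o)=F(\psi_o)$. Both statements also hold if $\sigma_o=\sigma_*$. Choose $J$ with $[\psi_o,\psi_*]$ in its interior, and let $I=[\sigma_o,\sigma_o+\ell]$. As $\ell\downarrow0$, we have $\limsup_NZ(\sigma_o+\ell)\to0$. For small $\ell$, Lemma C.2 therefore applies on $I$, apart from an initial segment of length $o(1)$.

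Since $\Phi$ is bounded on $I$, we have $G_+\to0$, and (A.8) gives $|\bar y|\le C|\bar\Delta|$. Boundedness of $b$ gives $\bar y\bar\Delta=0$. Thus $\bar y=0$ on $I$, and $\bar\xi_i=0$ by (A.6). Also $\bar\Delta\ge0$. By the definition of $\sigma_o$, some $\sigma_1\in I$ has $\bar\Delta(\sigma_1)>0$.

Consequently $G(\sigma_1)$ has a negative limit, so $\Phi(\sigma_1)=0$ for large $N$. The Lipschitz bound gives $\bar\Phi(\sigma_o)\le C\ell$. Since $\ell$ is arbitrary, $F(\psi_o)=0$.

If $\kappa(\psi_o)>0$, then for small $\ell$, (C.5) makes $G$ increase on $I$ from a value $o(1)$. This contradicts its negative limit at $\sigma_1$, so $\kappa(\psi_o)\le0$.

Finally, (C.4) shows that $\rho\bar\theta_1+(1-\rho)\bar\theta_2$ decreases on $I$ for small $\ell$. Hence $\bar\theta_1(\sigma_1)<\psi_o$ and $\kappa(\bar\theta_1(\sigma_1))<0$. Both angles are close to $\psi_o$ and so lie in $(0,\pi)$. ∎

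By (4) and $\int_0^{\psi_*}\omega=\frac12-g(\psi_*)$,
$$F(0)=3(\rho-\rho_c)\bigl(1-2g(\psi_*)\bigr).\tag{C.7}$$
If $\sigma_o=\infty$, then $\psi\to0$, and part (a) gives $F(0)\ge0$. If $\sigma_o<\infty$, part (b) gives $F(0)=6\int_0^{\psi_o}\omega\kappa<0$. Thus $\sigma_o$ is finite exactly when $\rho<\rho_c$.

### C.5 Selection and cancellation

*Proof of Theorem 3.1(2).* Here $\sigma_o<\infty$. Consider a compact time interval on which $0<\bar\Delta<\pi$. The Gram matrix of the two features is uniformly positive definite there. Bounded loss then gives bounded coefficients, so $\xi_i\to0$.

This matrix maps $q-q^*$ to $(B(\theta_1),B(\theta_2))$. By (A.2) and (A.4), the latter vector is $O(1/N)$ in $L^2(d\sigma)$. Thus $q-q^*\to0$ in $L^2$ on the interval. Passing to the limit in the integrated angle equations shows that $(\bar\theta_1,\bar\theta_2)$ solves (B.1).

Start at the time $\sigma_1$ of Lemma C.3. By Lemma B.1, the limiting angles stay separated and converge to $(0,\beta_\infty)$, where $q^*=(1,0)$. For large fixed $T$ and then large $N$, some time in $[T,T+1]$ therefore places the full state in the neighborhood of Lemma B.2. That lemma gives convergence, and Lemma C.2 gives the bound on $\sup q_1$. ∎

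*Proof of Theorem 3.1(3).* Here $\sigma_o=\infty$ and $F(0)>0$. At a fixed time $T>\sigma_*$, Lemmas C.2 and C.3 give
$$\theta_i\to\psi,\qquad Q\to2g(\psi),\qquad p=Q\theta_1+q_2\Delta\to2\psi g(\psi)-2\omega(\psi),\qquad \Phi\to F(\psi),$$
where $\psi=\psi(T)$. Taking $T$ large and then $N$ large makes $|h|$, $|p|$, $\vartheta$, and $|\Phi-F(0)|$ arbitrarily small at time $T$.

Stop at the first later time when $z=1$ or $\Phi$ leaves $(F(0)/2,\,2F(0))$. Until then, $G=\Theta(N^{-2/3})$. By (A.8), $|\Delta|\le C|y|$, and boundedness of $b$ gives $\Delta^2\le C/N$. Using (A.8) again, $z=o(1)$ and $y=G^{1/2}(1+o(1))$, with the sign fixed by continuity. Equation (A.7) yields, uniformly up to the stop,
$$q_1^3=\rho_1\rho_2N^2\Phi\,(1+o(1)),\qquad q_2=-q_1+O(1).\tag{C.8}$$

In particular, Lemma B.3 applies with $c_0=\frac12$, and $N|y|\le C|q_1|$. Lemma A.1 and (B.4) now give
$$|\dot\Phi|\le CN|y|\,|\dot G|\le C\,\max_i|q_i\Delta|^2\,\sup|W|\le CL,$$
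where the supremum is taken between the two angles. Hence $|\Phi-\Phi(T)|\le CL(T)^{2/3}$. For large $T$ and $N$, the stop never occurs.

Lemma B.3 gives convergence with $\theta_i\to0$ and $Q\to1$. Letting $N\to\infty$ and then $T\to\infty$ in the last bound shows that $\Phi(\infty)\to F(0)$. Equations (C.7) and (C.8) give (5). ∎

### C.6 Positive imbalance

*Proof of Proposition 3.3.* Put $\mu_i=(\rho_i^2+4q_i^2/N^2)^{1/2}$. Then $a_i^2+\|w_i\|^2=N\mu_i$ and $a_i^2=N(\mu_i+\rho_i)/2$. While the coefficients are positive, the flow in the fast time $\tau=Nt$ is
$$\frac{dq_i}{d\tau}=-\mu_i\,\partial_{q_i}L,\qquad \frac{d\theta_i}{d\tau}=-\frac{\mu_i+\rho_i}{2q_i^2}\,\partial_{\theta_i}L.$$
The limiting system has the solution $(q_1,q_2)=(\rho Q,(1-\rho)Q)$ and $\theta_1=\theta_2=\theta$, where
$$\frac{dQ}{d\tau}=g(\theta)-\frac Q2,\qquad \frac{d\theta}{d\tau}=-\frac{\omega(\theta)}Q,\qquad (Q,\theta)(0)=(1,\phi).$$
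Here $Q$ stays in $[2g(\phi),1]$, so $\theta\to0$ and $Q\to1$.

By continuous dependence, at a large fixed time and for large $N$, the state is arbitrarily close to $(\rho,1-\rho,0,0)$. Near that point, the factors multiplying the gradient are bounded above and away from zero. The inequality $\|\nabla L\|\ge cL^{2/3}$ of Lemma B.3(a) then bounds the remaining path length in $(q,\theta)$ by $CL^{1/3}$, as in part (b) of that lemma. The trajectory therefore stays near this point and converges to zero loss, with both angles zero and $q_1(\infty)=\rho+o(1)$. ∎
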